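\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Hc}{\mathcal H}
\newcommand{\score}{\mathsf{score}}
\newcommand{\gain}{\mathsf{gain}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Label Complexity of MaxiMin Active Learning\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MaxiMin active learning labels the example that forces the largest increase in the norm of an interpolating model. In one dimension it is known to learn $k$ thresholds among $N$ points from $O(k\log N)$ labels. This paper bounds its label complexity in every dimension $d$, for the Laplace kernel with any fixed bandwidth. When $d$ is odd, the criterion locates the decision boundary with $O(N^{1-1/d}\log N)$ labels. When $d$ is even and the boundary is interior to the domain, the worst-case number is of exact order $N^{1-1/d+1/(2d(d+1))}$, which is $N^{7/12}$ in the plane. A final pass along the estimated boundary gives zero training error within the same budgets. For interior boundaries, adding a tolerance to the criterion gives the optimal order $N^{1-1/d}$ for all $d\ge2$.
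\end{abstract}

\section{Introduction}

Unlabeled examples are often plentiful, while each label takes the time of a person. An active learner tries to lower this cost by choosing which examples to label. Many current models fit their training labels exactly, so it is natural to ask whether the interpolating model itself can make this choice.

Karzand and Nowak \cite{KN} proposed such a rule, the \emph{MaxiMin} criterion. It fits each candidate example with the easier of its two labels, and selects the candidate whose fit has the largest norm. For $N$ uniformly spread points on an interval divided into $k$ pieces of comparable length, they show that the rule with the Laplace kernel reaches zero training error after $O(k\log N)$ labels \cite[Corollary~2]{KN}. The proof uses the fact that, on the line, the interpolant between two labeled neighbors depends on those two points only. In several dimensions they prove that a data-based version visits well separated clusters, but their evidence on learning decision boundaries is experimental. To our knowledge, no label complexity bound for this task has been proved for the criterion when $d\ge 2$.

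Guarantees are available for other algorithms. Minimax rates for learning boundaries go back to Castro and Nowak \cite{CN}. The graph algorithm $S^2$ \cite{S2} combines random sampling with bisection of shortest paths, and recovers a well clustered boundary in a grid from $O(N^{1-1/d})$ labels. This is the benchmark for our results. Miller and Calder \cite{MC} prove exploration guarantees for a graph-based uncertainty rule in a continuum limit. Neural network learners are analyzed under low noise conditions in \cite{WADSG,ZN}. In approximation theory, the closest relative of MaxiMin is the $f/P$-greedy algorithm (see \cite{WSH}), which needs the target value at every candidate before it makes a choice.

We prove that MaxiMin with the Laplace kernel has the following properties on a regularly spaced pool.
\begin{itemize}
\item In odd dimensions it finds every piece of the target and resolves the boundary with $O(kN^{1-1/d}\log N)$ labels, where $k$ measures the size of the boundary. The case $d=1$ is the bound of \cite{KN}. Random pools are covered as well.
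\item In even dimensions the exponent is $1-\frac1d+\frac1{2d(d+1)}$, and we give a matching lower bound. So the optimality of the criterion on the line fails in the plane by a polynomial factor.
\item If candidates whose fitted value is already close to $\pm1$ are skipped, then $O(N^{1-1/d})$ labels suffice for every $d\geq2$. No algorithm does better.
\end{itemize}
The last two results concern boundaries that stay away from the edge of the domain.

The main step is to show that queries repel each other, at a distance that grows with their distance from the boundary. The proof borrows several known ideas. Energy estimates for kernel interpolants appear in the study of Lagrange functions \cite{HNW}, following Matveev. Decay rates that depend on the parity of the dimension are familiar from radial interpolation on lattices \cite{Buh}. We also use the iteration of Giaquinta and Giusti \cite{GG}, and the anti-locality of fractional operators \cite{SG} with a heat semigroup proof as in \cite{GU}. The cited decay estimates assume evenly spread interpolation points. Here the labeled points are very uneven, and the score cannot distinguish a confident correct prediction from a confident wrong one.

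\section{The MaxiMin Criterion}

\subsection{Minimum norm interpolation and the score}

Let $\Xc\subset\Omega=[0,1]^d$ be a pool of $N$ points, labeled by a target $y:\Omega\to\{-1,+1\}$. At each iteration, $\Lc\subseteq \Xc$ is the set of labeled points and $\Uc=\Xc\setminus\Lc$. Initially $\Lc$ consists of one arbitrary point. Fix $h>0$. Let $\Hc$, with norm $\|\cdot\|$, be the Reproducing Kernel Hilbert Space on $\R^d$ of the Laplace kernel $K(x,x')=e^{-|x-x'|/h}$, where $|\cdot|$ is the Euclidean norm.

Let $f$ be the minimum norm interpolant of the labels on $\Lc$. Let $f^u_\ell$ be the minimum norm interpolant after $u\in\Uc$ is added with label $\ell$. MaxiMin labels a maximizer of
\[
\score(u)=\min_{\ell\in\{-1,+1\}}\|f^u_\ell\|,
\]
with ties broken by any rule that uses only the observed data and independent randomness. Define
\[
P(u)=\sup\{\phi(u):\|\phi\|\le1,\ \phi=0\text{ on }\Lc\},\qquad D(z)=\dist(z,\Lc).
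\]
The function $f$ is orthogonal to every $\phi\in\Hc$ that vanishes on $\Lc$. Hence $\|f^u_\ell\|^2=\|f\|^2+(\ell-f(u))^2/P(u)^2$, as in \cite[Proposition~1]{KN}, and
\[
\score(u)^2=\|f\|^2+\gain(u)^2,\qquad \gain(u):=\frac{\big||f(u)|-1\big|}{P(u)}.
\]
We write $S$ for the gain of the selected point, and set $S=0$ if there is nothing to select. The learner observes $S$ and can use it to decide when to stop.

\subsection{Targets and pools}

Let $\rho(z)$ be the largest $r$ such that the open ball $B(z,r)$ lies in $\Omega$ and $y$ is constant on it. Set $\rho(z)=0$ if there is no such ball. The function $\rho$ is $1$-Lipschitz. We use the following conditions, with $k\ge1$, $\kappa\in(0,1]$ and $\rho_0\in(0,1/2]$.
\begin{itemize}
\item[(T1)] For all $t>0$, the set $\{z\in\Omega:\rho(z)\le t\}$ has volume at most $2kt$.
\item[(T2)] From each point of $\Omega$ there is a path on which $y$ is constant, on which $\rho$ is at least $\kappa$ times the length traveled, and which ends at a point with $\rho\ge\rho_0$.
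\item[(T3)] $y$ is constant on $\{z\in\Omega:\dist(z,\partial\Omega)\le\rho_0\}$.
\end{itemize}
Conditions (T1) and (T2) are assumed throughout. They hold for a partition of $\Omega$ into finitely many Lipschitz pieces. For $k$ intervals of length at least $2\rho_0$ they hold with $\kappa=1$. Condition (T3) is assumed only where stated.

We always suppose that every point of $\Omega$ is within $\delta$ of $\Xc$, so that $\delta^{-d}\le CN$. The pool is \emph{regular} if its points are at least $\delta/\lambda$ apart, for a constant $\lambda$. Then $\delta\asymp N^{-1/d}$; a grid is an example. The pool is \emph{admissible} if its points are at least $N^{-3}$ apart and
\begin{equation}\label{eq:layer}
\#\{x\in\Xc:\rho(x)\le t\}\le\lambda Nkt\qquad\text{for all }t\ge\delta .
\end{equation}
By comparing volumes, a regular pool is admissible with a larger $\lambda$. A pool of independent uniform points is admissible with probability $1-O(1/N)$, with $\delta=C(\log N/N)^{1/d}$ and $\lambda=8$. This follows from union bounds over small cubes and over pairs of points, and Chernoff's bound at dyadic values of $t$.

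The letters $c,C$ denote positive constants that depend on $d,h,\lambda,\kappa$ and may change from line to line. When (T3) is assumed, they may also depend on $k$, $\rho_0$ and the thresholds $\tau,\gamma$ below. We take $N$ large and $\delta$ small in terms of these constants.

\section{MaxiMin Active Learning in Multiple Dimensions}

Call $f$ \emph{$\beta$-accurate} if it has no zero in $\Xc$ and $\sign f(x)=y(x)$ for all $x\in\Xc$ with $\rho(x)\ge\beta$. A \emph{final pass of radius $r$} labels every pool point that has, within distance $r$, a pool point where $f$ has the opposite sign. It then outputs the observed labels where they are available, and $\sign f$ elsewhere.

The next corollary is our extension of \cite[Corollary~2]{KN}. It follows from Theorems~\ref{t:odd} and~\ref{t:even} and Proposition~\ref{p:pass}.

\begin{corollary}
Fix a target, satisfying (T3) if $d$ is even, and a sufficiently small $\tau>0$. On a regular pool, run MaxiMin until $S\le\tau$. Then make a final pass of radius $C\delta\log N$. All $N$ points are labeled correctly, and the number of labels requested is
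\[
O\big(kN^{1-\frac1d}\log N\big)\ \text{ for odd }d,\qquad
O\big(N^{1-\frac1d+\frac1{2d(d+1)}}\big)\ \text{ for even }d .
\]
\end{corollary}

\subsection{Odd dimensions}

\begin{theorem}\label{t:odd}
Let $d$ be odd, let the pool be admissible, and suppose $\rho_0\ge C\delta\log N$. Put $\tau=c\rho_0^{d+1/2}$. In the entire run of MaxiMin, at most
\[
C\big(kN\delta\log N+\rho_0^{-d}\big)
\]
iterations have $S>\tau$. At every other iteration, $f$ is $(C\delta\log N)$-accurate.
\end{theorem}

The constants here do not depend on $k$ or $\rho_0$. For a regular pool with $d=1$ and $\rho_0\asymp1/k$, the bound is $O(k\log N)$. For a random pool, the first term is $O(kN^{1-1/d}(\log N)^{1+1/d})$.

\subsection{Even dimensions}

\begin{theorem}\label{t:even}
Let $d$ be even, let the pool be regular, and assume (T3). There is $\tau_0>0$, independent of $N$, such that for each fixed $\tau\in(0,\tau_0]$ at most
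\[
CN^{1-\frac1d+\frac1{2d(d+1)}}
\]
iterations of MaxiMin have $S>\tau$. At every other iteration, $f$ is $(C\delta)$-accurate.
\end{theorem}

Theorems~\ref{t:odd} and~\ref{t:even} are proved in Section~\ref{s:count}. The next theorem shows that no other stopping rule can lower this exponent.

\begin{theorem}\label{t:lower}
Let $d$ be even. There are $c>0$ and a finite family of targets satisfying (T1)--(T3), each negative exactly on one or two balls, with the following property. For every regular pool with $N$ large and every $n\le cN^{1-\frac1d+\frac1{2d(d+1)}}$, there is a target in the family for which, with probability at least $1/4$, $\sign f$ misclassifies at least $cN$ pool points after $n$ MaxiMin queries.
\end{theorem}

The probability refers to the breaking of ties. The proof, in Appendix~\ref{a:lower}, shows that MaxiMin densely labels a layer of width $\delta^{1-1/(2d+2)}$ around the first ball before it completes its search for a second one.

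\subsection{An optimal variant}

Fix $\gamma\in(0,1/4]$. \emph{MaxiMin with tolerance $\gamma$} maximizes the score over the points $u\in\Uc$ with $\big||f(u)|-1\big|>\gamma$. It stops when there are none.

\begin{theorem}\label{t:tol}
Let $d\ge2$, let the pool be regular, and assume (T3). For each sufficiently small fixed $\gamma$, MaxiMin with tolerance $\gamma$ stops after at most $CN^{1-1/d}$ queries, and $f$ is then $(C\delta)$-accurate. With a final pass of radius $C\delta$, it reaches zero training error from $O(N^{1-1/d})$ labels. Conversely, for suitable fixed $k,\kappa,\rho_0$, any algorithm that always reaches zero training error under (T1)--(T3) needs $cN^{1-1/d}$ labels in the worst case.
\end{theorem}

Appendix~\ref{a:tol} contains the proof. The converse is the standard counting argument (compare \cite{CN,S2}).

\section{Properties of the Criterion with the Laplace Kernel}

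We treat two settings together.
\begin{itemize}
\item \emph{Setting I:} $d$ is odd, the pool is admissible, and $\rho_0\ge C\delta\log N$.
\item \emph{Setting II:} $d\ge2$, the pool is regular, and (T3) holds.
\end{itemize}

\subsection{Queries repel each other away from the boundary}

\begin{prop}\label{p:repel}
Let $x$ be the point selected by MaxiMin. In Setting I, if $\rho(x)\ge C\delta\log N$, then
\[
D(x)+\delta\ge c\min\big\{\rho(x),\,S^{2/(2d+1)}\big\}.
\]
In Setting II with $d$ even, if $\rho(x)\ge C\delta$, then
\[
D(x)+\delta\ge c\min\big\{\rho(x),\,(S\rho(x)^{d+1})^{2/(2d+1)}\big\}.
\]
\end{prop}

The proof is in Appendix~\ref{a:repel}. It uses nothing about how $\Lc$ was chosen. The reason for the two cases is that the norm of $\Hc$ comes from the operator $(h^{-2}-\Delta)^{(d+1)/2}$. This operator is local only for odd $d$. For even $d$, a jump in the labels leaves a residual that decays polynomially with the distance.

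\subsection{Small gains certify the classifier}

\begin{prop}\label{p:cert}
In Setting I, if MaxiMin has $S\le c\rho_0^{d+1/2}$, then $f$ is $(C\delta\log N)$-accurate. In Setting II there is $\tau_0>0$, independent of $N$, such that $f$ is $(C\delta)$-accurate whenever MaxiMin has $S\le\tau_0$, and whenever MaxiMin with tolerance $\gamma\le\tau_0$ stops.
\end{prop}

This is proved in Appendix~\ref{a:cert}. The errors that remain are cheap to remove.

\begin{prop}\label{p:pass}
Let the pool be admissible and let $f$ be $\beta$-accurate, with $\delta\le\beta\le\rho_0/2$. A final pass of radius $3\beta/\kappa$ requests at most $CNk\beta$ labels and gives zero training error.
\end{prop}

\begin{proof}
Let $x$ be misclassified. Follow its path in (T2) for length $2\beta/\kappa$, or to its end if it is shorter. This reaches a point with $\rho\ge2\beta$. A pool point $x'$ within $\delta$ of that point has $y(x')=y(x)$, $\rho(x')\ge\beta$ and $|x-x'|\le3\beta/\kappa$. So $f(x)$ and $f(x')$ have opposite signs, and the pass labels $x$. If instead a point $x$ has $\rho(x)>4\beta/\kappa$, then $\sign f=y(x)$ at all pool points within $3\beta/\kappa$ of it, so the pass skips it. Now apply \eqref{eq:layer}.
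\end{proof}

\subsection{Counting the queries}\label{s:count}

Consider queries with $t\le\rho<2t$, each of which had $D\ge r$ when selected, where $r\le t$. The balls of radius $r/2$ around them are disjoint and lie in $\{z\in\Omega:\rho(z)\le3t\}$. By (T1), their number is at most
\begin{equation}\label{eq:pack}
Ckt\,r^{-d}.
\end{equation}

\begin{proof}[Proof of Theorems~\ref{t:odd} and~\ref{t:even}]
Accuracy follows from Proposition~\ref{p:cert}. It remains to count the queries with $S>\tau$.

For odd $d$, let $w=C\delta\log N$. By \eqref{eq:layer}, at most $CkN\delta\log N$ queries have $\rho\le w$. By Proposition~\ref{p:repel}, the others have $D\ge c\min\{\rho,\rho_0\}$. At most $C\rho_0^{-d}$ of these have $\rho\ge\rho_0$. Summing \eqref{eq:pack} over $t=2^jw\le1$ bounds the rest by $Ck\delta^{1-d}\log N\le CkN\delta\log N$.

For even $d$, let $w=C'\delta^{1-1/(2d+2)}$. For $\rho\ge w$ we have
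\[
(\tau\rho^{d+1})^{2/(2d+1)}\ge\big(\tau (C')^{d+1}\big)^{2/(2d+1)}\,\delta\rho/w .
\]
So if $C'$ is large, Proposition~\ref{p:repel} gives $D\ge\delta\rho/w$ for queries with $\rho\ge w$. By \eqref{eq:layer} and \eqref{eq:pack}, the count is at most
\[
CNw+C\sum_{t=2^jw,\ j\ge0}t\Big(\frac{w}{\delta t}\Big)^d\le Cw\delta^{-d}\le CN^{1-\frac1d+\frac1{2d(d+1)}}.\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}

With the Laplace kernel, the MaxiMin criterion both discovers the pieces of a target and traces their boundaries in every dimension. It is optimal up to a logarithm when $d$ is odd. When $d$ is even it loses a polynomial factor, which a tolerance removes.

Several questions are left open. For $d\ge2$ we obtain exactly zero training error only with the final pass, and we do not know whether it can be omitted. Theorems~\ref{t:even} and~\ref{t:tol} use (T3), and in even dimensions the threshold $\tau_0$ comes from a compactness argument and is not explicit. We have not determined whether the logarithm is necessary for odd $d\ge3$. Finally, the proofs do not cover ReLU networks or the data-based score of \cite{KN}.

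\appendix

\section{Minimum norm interpolation with the Laplace kernel}

\subsection{The norm}

Put $s=(d+1)/2$. The Fourier transform of $e^{-|x|/h}$ is a positive multiple of $(h^{-2}+|\xi|^2)^{-s}$. Hence \cite[Theorem~10.12]{Wen} $\Hc$ is the Sobolev space $H^s(\R^d)$, with
\[
\langle u,v\rangle=\int u\,Av,\qquad A=a_0(h^{-2}-\Delta)^s,\qquad a_0>0.
\]
For compactly supported $\phi\in\Hc$ we set $\langle1,\phi\rangle=a_1\int\phi$, where $a_1=a_0h^{-2s}$. For smooth $\phi$ this equals $\int A\phi$. We write $\|\cdot\|_s$ for the usual norm of $H^s$. Define
\[
\omega(z)=\begin{cases}\mathbf 1\{|z|<4\},&d\text{ odd},\\ (1+|z|)^{-2d-1},&d\text{ even},\end{cases}
\qquad
E_R(t)=\begin{cases}e^{-t/R},&d\text{ odd},\\ (1+t/R)^{-d-1},&d\text{ even},\end{cases}
\]
and $\omega_R=R^{-d}\omega(\cdot/R)$. We use the following facts, for $0<R\le1$.

\smallskip\noindent\textbf{(F1)} By the reproducing property, $|u(z)|\le\|u\|$ and $|u(z)-u(z')|\le C\|u\|\,|z-z'|^{1/2}$.

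\smallskip\noindent\textbf{(F2)} The map $u\mapsto R^{-1/2}u(x_0+R\,\cdot)$ turns $\langle\cdot,\cdot\rangle$ into the form $[\cdot,\cdot]$ with Fourier symbol $q(\xi)=a_0(R^2h^{-2}+|\xi|^2)^s$. Uniformly in $R$, we have $[v,v]\le C\|v\|_s^2$ for all $v$, and $[v,v]\ge c\|v\|_s^2$ if $\supp v\subset B(0,4)$. In particular, a smooth bump of height one and radius $R$ has norm at most $CR^{-1/2}$. With (F1), this gives $cD^{1/2}\le P\le CD^{1/2}$ on $\Omega$.

\smallskip\noindent\textbf{(F3)} For non-integer $\nu>0$, the convolution kernel of $(h^{-2}-\Delta)^\nu$ is given away from the origin by
\begin{equation}\label{eq:heat}
\frac1{\Gamma(-\nu)}\int_0^\infty t^{-\nu-1}e^{-t/h^2}G_t(z)\,dt,\qquad G_t(z)=(4\pi t)^{-d/2}e^{-|z|^2/4t}.
\end{equation}
This is the formula for Bessel potentials, continued analytically in $\nu$. Let $a$ be the kernel of $A$ away from the origin. If $\phi\in\Hc$ has compact support and $g\in\Hc+\R$ vanishes near it, then $\langle g,\phi\rangle=\int g\,(a*\phi)$. For odd $d$, $A$ is a differential operator and $a=0$. For even $d$, \eqref{eq:heat} shows that $a$ has constant sign, that $|a(z)|\le C|z|^{-2d-1}$, and that $|a(z)|\ge c|z|^{-2d-1}$ for $|z|\le1$. Thus, if $\phi=\phi_0((\cdot-x)/R)$ for a fixed $\phi_0\in C_c^\infty(B(0,1))$, then
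\begin{equation}\label{eq:bump}
|A\phi|\le CR^{-1}\omega_R(\cdot-x).
\end{equation}

\noindent\textbf{(F4)} For every nonnegative $1$-Lipschitz function $t$ on $\R^d$,
\[
\omega_R*(t+R)^{1/2}\le C(t+R)^{1/2},\qquad \omega_R*E_R(t)\le CE_R(t).
\]
The first bound holds because $\omega$ has a finite first moment. The second is immediate for odd $d$. For even $d$, split the integral at distance $t(z)/2$ from the point $z$. Inside, $E_R(t)\le CE_R(t(z))$. Outside, $\omega_R$ has mass at most $CE_R(t(z))$.

\subsection{A local estimate}

The next lemma holds for an arbitrary configuration of labeled points.

\begin{lemma}\label{l:local}
Let $0<R\le1$, $\ell\in\{-1,0,1\}$ and $p\in\Hc$. Suppose that $g=\ell+p-f$ vanishes on $\Lc\cap B(x_0,4R)$. Put
\[
\Theta(R)=R^{-1/2}(\omega_R*|g|)(x_0)+R^{d+1/2}+\|p\|.
\]
\begin{itemize}
\item[(a)] On $B(x_0,R)$, $g$ agrees with some $u\in\Hc$ that is supported in $B(x_0,2R)$ and has $\|u\|\le C\Theta(R)$. In particular, $|g(z)-g(z')|\le C\Theta(R)|z-z'|^{1/2}$ on the closure of $B(x_0,R)$.
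\item[(b)] Suppose $p=0$ and $x_0\in\Lc$. If $J\ge1$ is an integer and $|z-x_0|\le4^{-J}R$, then
\[
|g(z)|\le CJ^{-1/2}\,\Theta(R)\,|z-x_0|^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $\Theta=\Theta(R)$. Let $\phi\in\Hc$ be supported in $B(x_0,4R)$ and vanish on $\Lc$. Then $\langle f,\phi\rangle=0$, and $|\phi|\le CR^{1/2}\|\phi\|$ by (F1). Hence
\begin{equation}\label{eq:EL}
|\langle g,\phi\rangle|\le C(R^{d+1/2}+\|p\|)\|\phi\|\le C\Theta\|\phi\|.
\end{equation}
Rescale as in (F2), and call the resulting function $\tilde g$. Then $\int|\tilde g|\,\omega\le\Theta$. Define the finite, nondecreasing function
\[
e(t)=\inf\{\|v\|_s: v=\tilde g\text{ on }B(0,t)\}.
\]
Let $2\le t<t+\theta\le3$. Take a smooth cutoff $\eta$ equal to one on $B(0,t)$ and supported in $B(0,t+\theta/4)$. Take another, $\eta'$, equal to one on $B(0,t+\theta/2)$ and supported in $B(0,t+\theta)$. Choose them with derivatives of order $j$ bounded by $C_j\theta^{-j}$. In what follows, $n$ is an exponent that depends only on $d$ and may grow from line to line.

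Put $u'=\eta'\tilde g$ and $v=\eta u'=\eta\tilde g$. Then $\|u'\|_s\le C\theta^{-n}e(t+\theta)$ and $\|u'\|_{L^1}\le C\Theta$. We have
\[
c\|v\|_s^2\le[v,v]=[\tilde g,\eta v]-[(1-\eta')\tilde g,\eta v]+\big([\eta u',v]-[u',\eta v]\big).
\]
The function $\eta v$ vanishes at the rescaled labeled points. So the first term on the right is at most $C\theta^{-n}\Theta\|v\|_s$, by \eqref{eq:EL}. The second term has the same bound by (F3), because the two supports are $\theta/4$ apart. The third term is a constant multiple of
\[
\iint\big(q(\xi)-q(\xi')\big)\,\hat\eta(\xi-\xi')\,\widehat{u'}(\xi')\,\overline{\hat v(\xi)}\,d\xi\,d\xi'.
\]
By the mean value theorem,
\[
|q(\xi)-q(\xi')|\le C(1+|\xi-\xi'|)^{2s}(1+|\xi|)^s(1+|\xi'|)^{s-1}.
\]
Young's inequality therefore bounds the third term by $C\theta^{-n}\|u'\|_{s-1}\|v\|_s$. Thus
\[
e(t)\le\|v\|_s\le C\theta^{-n}\big(\Theta+\|u'\|_{s-1}\big).
\]
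Splitting frequencies at $1/\epsilon$ gives $\|u'\|_{s-1}\le\epsilon\|u'\|_s+C\epsilon^{-n}\|u'\|_{L^1}$ for $0<\epsilon\le1$. Taking $\epsilon$ to be a small multiple of a power of $\theta$, we obtain
\[
e(t)\le\tfrac12e(t+\theta)+C\theta^{-n}\Theta.
\]
Iterate from $t=2$ with steps $\theta_j=(1-\vartheta)\vartheta^j$, $j\ge0$, where $\vartheta^n=3/4$. Since $e(3)<\infty$, this gives $e(2)\le C\Theta\sum_j(2/3)^j\le C\Theta$. Multiply a near minimizer for $e(2)$ by a fixed cutoff and undo the scaling to get $u$. The last claim is then (F1).

(b) Take $u$ from (a), so that $u(x_0)=0$. For $i\in\mathbb Z$, let $b_i^2$ be the integral of $|\xi|^{2s}|\hat u|^2$ over $2^i\le R|\xi|<2^{i+1}$. Then $\sum_ib_i^2\le C\Theta(R)^2$. Fourier inversion and the Cauchy--Schwarz inequality give, for every $z'$,
\[
|u(z')|\le C\sum_i\min\{1,\,2^i|z'-x_0|/R\}\,(2^{-i}R)^{1/2}\,b_i .
\]
Since $\omega$ has a finite first moment, for $t=2^{-j}R$ we get
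\[
t^{-1/2}(\omega_t*|u|)(x_0)\le C\sum_i2^{-|i-j|/2}b_i .
\]
As a sequence in $j$, the right side has $\ell^2$ norm at most $C\Theta(R)$. So it is at most $CJ^{-1/2}\Theta(R)$ for some $j$ with $J<j\le2J$. Fix this $j$. We have $g=u$ on $B(x_0,R)$, and $\omega_t\le C(t/R)^{d+1}\omega_R$ outside $B(0,R)$. Therefore
\[
\Theta(t)\le C\big(J^{-1/2}+(t/R)^{d+1/2}\big)\Theta(R)\le CJ^{-1/2}\Theta(R).
\]
Since $t\ge4^{-J}R$, part (a) at radius $t$ finishes the proof.
\end{proof}

\subsection{The size of the interpolant}

From now on, let $\alpha=0$ for MaxiMin and $\alpha=\gamma\le1/4$ for MaxiMin with tolerance $\gamma$. In both cases the selection rule gives
\begin{equation}\label{eq:rule}
\big||f|-1\big|\le\alpha+SP\qquad\text{on }\Xc .
\end{equation}
The constants in Lemmas~\ref{l:global}--\ref{l:empty} do not depend on $\alpha$ or $\tau$.

\begin{lemma}\label{l:global}
In Setting II, $\|f\|_\infty\le C(1+S)$, and $|f|\le C\big(1+S(D+\delta)^{1/2}\big)$ on $\R^d$.
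\end{lemma}

\begin{proof}
\textbf{Step 1:} We control $f$ outside $\Omega$ in terms of $F=\max_\Omega|f|\ge1$. Call $\dist(z,\R^d\setminus\Omega)$ the depth of $z$. Take a smooth partition of unity $\chi+\zeta_1+\zeta_2=1$ whose members are supported at depths in $[0,2\rho_0/5]$, $[\rho_0/5,4\rho_0/5]$ and $[3\rho_0/5,\infty)$, respectively. Let $\ell$ be the label in (T3). Fix $Y\in C_c^\infty(\R^d)$ that is supported in $\supp\chi$ and equals $\ell\chi$ on $\Omega$.

The function $v=\chi f-Y$ vanishes on $\Lc$, so
\[
\|v\|^2=\langle v-f,v\rangle=-\langle\zeta_1f+\zeta_2f+Y,v\rangle .
\]
By (F3) and (F1), $|\langle\zeta_2f,v\rangle|\le CF\|v\|$. Hence $\|v\|\le\|\zeta_1f\|+CF$.

Let $r\le\rho_0/20$. Write $\zeta_1$ as a sum of $O(r^{-d})$ smooth functions $\psi_i$, with derivatives of order $j$ bounded by $C_jr^{-j}$, supported in balls $B(z_i,r)$ with $z_i\in\supp\zeta_1$. All labels in $B(z_i,4r)$ equal $\ell$. The mass of $\omega_r(\cdot-z_i)$ outside $\Omega$ is at most $Cr^{d+1}$. So Lemma~\ref{l:local}(a) and (F2) give
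\[
\|\psi_i(\ell-f)\|\le Cr^{-1/2}\big(F+r^{d+1}\|f\|_\infty\big).
\]
Summing over $i$ yields $\|v\|\le Cr^{-d-1/2}F+Cr^{1/2}\|f\|_\infty$. Also $\|f\|_\infty\le F+\|v\|+C$, since $\chi=1$ outside $\Omega$. For a small fixed $r$ we conclude that
\begin{equation}\label{eq:ext}
\|\chi f\|+\|f\|_\infty\le CF.
\end{equation}

\textbf{Step 2:} Let $R=M\delta\le1$, where $M\geq1$ will be chosen below. Put $m=1+S(D+R)^{1/2}$ and $Q=\max_\Omega|f|/m$, so that $F\le CQ(1+S)$. For $z\notin\Omega$, let $z'$ be the nearest point of $\Omega$. By convexity, $D(z')\le D(z)$ and $|z-z'|\le D(z)$. Then (F1) and \eqref{eq:ext} give
\[
|f(z)|\le|f(z')|+CF\min\{1,D(z)^{1/2}\}\le CQm(z).
\]
So $|f|\le CQm$ on $\R^d$, with $C$ independent of $M$.

\textbf{Step 3:} Let $z\in\Omega$, and let $x\in\Xc$ be within $\delta$ of $z$. Interpolate the labels in $\Lc\cap B(z,4R)$ by a sum $p$ of at most $CM^d$ disjoint bumps of radius $\delta/(2\lambda)$. Then $|p|\le1$ and $\|p\|\le CM^d\delta^{-1/2}$. Lemma~\ref{l:local}(a) for $g=p-f$, together with (F4) and \eqref{eq:rule}, gives
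\[
|f(z)|\le|f(x)|+2+C\delta^{1/2}\Theta(R)\le\big(CM^d+CM^{-1/2}Q\big)m(z).
\]
Taking $M$ to be a large constant gives $Q\le C$. Both claims follow.
\end{proof}

In Setting I, a sum of at most $N$ bumps of radius $N^{-3}/2$ interpolates the labels, so $|f|\le\|f\|\le CN^{5/2}$. Put
\[
\sigma=C_1S,\qquad \mu=\sigma(D+\delta)^{1/2},
\]
with $C_1$ a large constant. In both settings we then have
\begin{equation}\label{eq:state}
\big||f|-1\big|\le\alpha+\mu\ \text{ on }\Xc,\qquad 1+|f|\le\Lambda+\mu\ \text{ on }\R^d,
\end{equation}
where $\Lambda=CN^3$ in Setting I and $\Lambda=C$ in Setting II.

\section{MaxiMin active learning away from the decision boundary}

\subsection{Values and signs between pool points}

Call an open set $U\subset\Omega$ \emph{$\ell$-pure} if all labeled points in it have label $\ell\in\{-1,+1\}$. Write $t_U(z)=\dist(z,\R^d\setminus U)$. The set $U=\{\rho>0,\ y=\ell\}$ is $\ell$-pure, and $t_U=\rho$ on it.

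\begin{lemma}\label{l:transfer}
There is a constant $M\ge1$ with the following property. Let $U$ be $\ell$-pure, $\epsilon\ge0$ and $C'\ge1$. If $|\ell-f|\le\epsilon+C'\mu$ on $\Xc\cap U$, then
\[
|\ell-f|\le C\big(\epsilon+C'\mu+\delta^{d+1}+\Lambda E_{M\delta}(t_U)\big)\qquad\text{on }\R^d.
\]
\end{lemma}

\begin{proof}
Let $R=M\delta$ and
\[
m=\epsilon+C'\sigma(D+R)^{1/2}+R^{d+1}+\Lambda E_R(t_U),\qquad Q=\sup_{\R^d}|\ell-f|/m<\infty.
\]
By (F4), $\omega_R*m\le Cm$, with $C$ independent of $M$. If $t_U(z)<4R$, then $|\ell-f(z)|\le Cm(z)$ by \eqref{eq:state}. Otherwise, take $x\in\Xc\cap U$ within $\delta$ of $z$. Lemma~\ref{l:local}(a) gives
\[
|\ell-f(z)|\le|\ell-f(x)|+CM^{-1/2}\big(Qm(z)+R^{d+1}\big)\le\big(C+CM^{-1/2}Q\big)m(z).
\]
For a large constant $M$ this forces $Q\le C$.
\end{proof}

We keep this value of $M$ from here on.

\begin{lemma}\label{l:sign}
There is $c_0\in(0,1/8]$ such that the following holds, with $b=C\delta\log N$ in Setting I and $b=C\delta$ in Setting II. Let $U$ be $\ell$-pure. If two pool points are joined by a path on which $t_U\ge b$ and $\mu\le c_0$, then $f$ has the same nonzero sign at both.
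\end{lemma}

\begin{proof}
By \eqref{eq:state}, Lemma~\ref{l:transfer} applies with $\epsilon=3$ and $C'=1$. Let $z$ be on the path, let $R=M'\delta$ with $M'\ge2M$, and suppose $b\ge4R$. By Lemma~\ref{l:local}(a) and (F4), the oscillation of $f$ on the closed ball of radius $2\delta$ around $z$ is at most
\[
C(M')^{-1/2}\big(1+\Lambda E_R(b)\big)+C\mu(z),
\]
with $C$ independent of $M'$. Choose $M'$ large and $c_0$ small. Then choose $b$ of the stated order so that $\Lambda E_R(b)\le1$. The oscillation is now less than one.

Sample the path in steps of at most $\delta$, and replace each sample by a pool point within $\delta$, keeping the endpoints. These pool points have $\mu\le\sqrt2c_0$, so $|f|\ge1/2$ at each of them by \eqref{eq:state}. Consecutive values of $f$ differ by less than one, so the sign never changes.
\end{proof}

\subsection{Repulsion of queries (Proof of Proposition~\ref{p:repel})}\label{a:repel}

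Here $\alpha=0$. Write $\ell=y(x)$, $r=D(x)$ and $\rho_x=\rho(x)\ge4b$. Let $x_0\in\Lc$ satisfy $|x-x_0|=r$. Put $R=4^J(r+\delta)$, where $J$ is a constant with $4^J\ge M$, to be chosen below. If $R>\rho_x/40$, the claim holds. So assume $R\le\rho_x/40$, and let $U=B(x,\rho_x/4)$.

\smallskip\noindent\textbf{Step 1:} We show that $|\ell-f|\le C\mu$ on $\Xc\cap U$. Let $x'\in\Xc\cap U$. If $\mu(x')>c_0$, then $|\ell-f(x')|\le2+\mu(x')\le C\mu(x')$.

Otherwise, join $x'$ by a segment to its nearest labeled point. Along the segment $D$ decreases, so $\mu\le c_0$. The segment has length at most $\rho_x/4+r$, so it lies in $B(x,3\rho_x/4)$. On that ball $y=\ell$ and $\rho\ge b$. Lemma~\ref{l:sign} gives $\sign f(x')=\ell$. Hence $|\ell-f(x')|=\big||f(x')|-1\big|\le\mu(x')$.

\smallskip\noindent\textbf{Step 2:} On $B(x_0,4R)$ we have $t_U\ge\rho_x/8$. Consider Lemma~\ref{l:local} at $x_0$ with $g=\ell-f$. Since $D(x_0)=0$, Step~1, Lemma~\ref{l:transfer} and (F4) give
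\[
\Theta(R)\le C\big(S+R^{d+1/2}+W\big),\qquad W=R^{-1/2}\Lambda\,\big(\omega_R*E_{M\delta}(t_U)\big)(x_0).
\]
The point $x$ has gain $S$. So (F2) and Lemma~\ref{l:local}(b) give
\[
cSr^{1/2}\le SP(x)\le|\ell-f(x)|\le CJ^{-1/2}r^{1/2}\big(S+R^{d+1/2}+W\big).
\]
The constants do not depend on $J$. For a large fixed $J$ it follows that $S\le C(R^{d+1/2}+W)$.

\smallskip\noindent\textbf{Step 3:} For odd $d$, the weight $\omega_R$ vanishes outside $B(0,4R)$. Since $\rho_x\ge C\delta\log N$,
\[
W\le CR^{-1/2}\Lambda E_{M\delta}(\rho_x/8)\le CR^{-1/2}\delta^{d+1}.
\]
So $S\le CR^{d+1/2}$. For even $d$, we use $E_{M\delta}\le E_R$ and (F4) to get $W\le CR^{-1/2}(R/\rho_x)^{d+1}$. So $S\le CR^{d+1/2}\rho_x^{-d-1}$. Solving for $R$ in each case proves the proposition. \qed

\subsection{Exploration (Proof of Proposition~\ref{p:cert})}\label{a:cert}

\begin{lemma}\label{l:empty}
Let $U=B(z,r)\subset\Omega$ contain no labeled point, with $r\ge C\delta\log N$. Put $\epsilon=\sup_U(\alpha+\mu)$. If $d$ is odd, then $\epsilon\ge cr^{d+1}$. If $d$ is even and $r$ is fixed, then $\epsilon\ge\epsilon_0(r)>0$ for all large $N$.
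\end{lemma}

\begin{proof}
We may assume $\epsilon\le c_0$. The ball is pure for both labels. By Lemma~\ref{l:sign}, $f$ has a constant sign $\ell$ on $\Xc\cap B(z,r/2)$, so $|\ell-f|\le\epsilon$ there. Lemma~\ref{l:transfer} for $B(z,r/2)$ gives
\begin{equation}\label{eq:flat}
|\ell-f|\le C\big(\epsilon+\delta^{d+1}+\Lambda E_{M\delta}(r/4)\big)\qquad\text{on }B(z,r/4).
\end{equation}

Let $d$ be odd. Then $\Lambda E_{M\delta}(r/4)\le\delta^{d+1}$. Take a nonnegative bump $\phi$ of height one and radius $r/4$ centered at $z$. Since $\langle f,\phi\rangle=0$ and $A$ is local, \eqref{eq:bump} and \eqref{eq:flat} give
\[
cr^d\le a_1\int\phi=\Big|\int(\ell-f)A\phi\Big|\le Cr^{-1}(\epsilon+\delta^{d+1}).
\]
As $r/\delta$ is large, $\epsilon\ge cr^{d+1}$.

Let $d$ be even, and suppose the claim fails. Then there is a sequence of instances with $\delta\to0$, $\epsilon\to0$ and the same $\ell$. Since $\mu(z)\ge\sigma r^{1/2}$, also $S\to0$. By Lemma~\ref{l:global}, the interpolants are uniformly bounded. Translate $z$ to the origin, and let $f_\infty$ be a weak-$*$ limit in $L^\infty(\R^d)$ of a subsequence. By \eqref{eq:flat}, $f_\infty=\ell$ on $B(0,r/4)$. Since $A\phi\in L^1$, we also have
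\begin{equation}\label{eq:limit}
\int f_\infty A\phi=0\qquad\text{for all }\phi\in C_c^\infty(B(0,r)).
\end{equation}

Let $v=f_\infty*\partial_i\psi$ with $\psi\in C_c^\infty(B(0,r/8))$. Then $v$ and its derivatives are bounded, and $v=Av=0$ on $B(0,r/8)$. Hence $(h^{-2}-\Delta)^{s+j}v=0$ on this ball for all integers $j\ge0$. For $x$ in the ball, \eqref{eq:heat} with $t=1/\theta$ gives
\[
\int_0^\infty\theta^j\,\Big[\theta^{s-1}e^{-1/(h^2\theta)}(G_{1/\theta}*v)(x)\Big]\,d\theta=0\qquad\text{for all }j\ge0.
\]
The bracket decays exponentially in $\theta$, because $v$ vanishes near $x$. Its Fourier transform is thus analytic in a strip, with all derivatives zero at the origin. So the bracket vanishes. Each $G_t*v$ is real analytic and vanishes on a ball, hence on $\R^d$. Letting $t\to0$ gives $v=0$. As $i$ and $\psi$ were arbitrary, $f_\infty$ is the constant $\ell$. This contradicts \eqref{eq:limit}, since $\int A\phi=a_1\int\phi$.
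\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cert}]
On $\Omega$ we have $\mu\le CS$. With small thresholds, $\alpha+\mu\le c_0$ on $\Omega$, and so $|f|\ge1/2$ on $\Xc$.

We claim that $\rho(z)\ge\rho_0$ implies $D(z)<\rho_0/2$. Suppose not. In Setting I, the set $B(z,D(z))\cap\Omega$ contains a ball of radius $r=D(z)/(2\sqrt d)$, and $\mu\le CSr^{1/2}$ on this ball. Lemma~\ref{l:empty} gives $S\ge cr^{d+1/2}\ge c\rho_0^{d+1/2}$. In Setting II, the lemma applied to $B(z,\rho_0/2)$ bounds $\alpha+CS$ below by a positive constant. Both conclusions are impossible if the thresholds are small enough.

Now let $x\in\Xc$ have $\rho(x)\ge2b/\kappa$. After length $t$, its path in (T2) satisfies
\[
\rho\ge\max\{\kappa t,\ \rho(x)-t\}\ge\kappa\rho(x)/2\ge b.
\]
By the claim, the path can be extended to a labeled point by a segment on which $\rho\ge\rho_0/2\ge b$. The target is constant on the whole path. Lemma~\ref{l:sign} gives $\sign f(x)=y(x)$.
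\end{proof}

\section{The lower bound in even dimensions (Proof of Theorem~\ref{t:lower})}\label{a:lower}

Let $B_0$ be the closed ball of radius $1/4$ at the center of $\Omega$. Let $y=-1$ on $B_0$ and $y=+1$ on the rest of $\R^d$. Fix $\tau=\tau_0$ from Proposition~\ref{p:cert} for this target, and put $w=\delta^{1-1/(2d+2)}$. Steps 1 and 2 show that
\begin{equation}\label{eq:many}
S\le\tau\quad\Longrightarrow\quad|\Lc|\ge cw\delta^{-d}.
\end{equation}

\noindent\textbf{Step 1:} Suppose $S\le\tau$. Then $|f|\le C$ on $\R^d$, $|f|\ge1/2$ on $\Xc$, and $f$ is $\beta$-accurate with $\beta=C\delta$. So $|y-f|\le\mu$ at pool points with $\rho\ge\beta$. Applying Lemma~\ref{l:transfer} to the two sets $\{\rho>\beta,\ y=\ell\}$ gives
\begin{equation}\label{eq:res}
|y-f|\le C\big((D+\delta)^{1/2}+E_\delta(\rho)\big)\qquad\text{on }\R^d.
\end{equation}
Within $C\delta$ of any $z\in\partial B_0$ there are pool points with $f\ge1/2$ and with $f\le-1/2$. If $C\delta\le R\le1$ and $B(z,4R)$ has no labeled point, then Lemma~\ref{l:local}(a) for $g=-f$ gives $1\le C(\delta/R)^{1/2}$. Hence $D\le C\delta$ on $\partial B_0$.

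\smallskip\noindent\textbf{Step 2:} Let $x$ satisfy $t:=\dist(x,B_0)\in[w,2w]$, and put $r=D(x)$. We show that $r\le C\delta$, and may assume $r\ge\delta$. By Step 1, $r\le2t$.

Fix a smooth $\phi_0\ge0$ with integral one and support in $B(0,1/4)$, and let $\phi=\phi_0((\cdot-x)/r)$. Then $\phi$ vanishes on $\Lc$ and is supported in $B(x,t/2)$. The kernel $a$ has constant sign, and $B_0\cap B(x,3t)$ has volume at least $ct^d$. Since $t$ is small, (F3) gives
\[
\Big|\int yA\phi\Big|=\Big|a_1r^d-2\int_{B_0}a*\phi\Big|\ge cr^dt^{-d-1}.
\]
But $\int fA\phi=0$. So \eqref{eq:bump}, \eqref{eq:res} and (F4) imply
\[
(r/t)^{d+1}\le C(\omega_r*|y-f|)(x)\le Cr^{1/2}+C\big(\omega_r*E_\delta(\rho)\big)(x).
\]
Split the last convolution according to the distance from $x$. Distances below $t/2$ contribute at most $C(\delta/t)^{d+1}$. Distances above $1/16$ contribute at most $Cr^{d+1}\le Cr^{1/2}$. On $B(x,1/16)$ we have $\rho=\dist(\cdot,\partial B_0)$, so $\int_{B(x,\theta)}E_\delta(\rho)\le C\delta\theta^{d-1}$ for $\theta\le1/16$. Summing over dyadic annuli, the remaining distances contribute at most $Cr^{d+1}\delta t^{-d-2}$. Altogether,
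\[
(r/t)^{d+1}\le C\Big[r^{1/2}+(\delta/t)^{d+1}+(r/t)^{d+1}\,\delta/t\Big].
\]
Since $\delta/t\to0$, the last term can be absorbed on the left. So either $r\le C\delta$, or $r^{d+1/2}\le Ct^{d+1}\le C\delta^{d+1/2}$, which again gives $r\le C\delta$.

Thus the balls of radius $C\delta$ around the labeled points cover a shell of volume at least $cw$. This proves \eqref{eq:many}.

\smallskip\noindent\textbf{Step 3:} Let $n\le cw\delta^{-d}$ with $c$ small, and note that $w\delta^{-d}\asymp N^{1-\frac1d+\frac1{2d(d+1)}}$. By \eqref{eq:many}, each of the first $n$ queries for the target $y$ has $S>\tau$. Fix a closed ball $B'$ in the interior of $\Omega\setminus B_0$. By Proposition~\ref{p:repel}, those of the $n$ queries that fall in $B'$ have $D\ge c$. So at most $C_2$ points of $B'$ are labeled, for an integer $C_2$ independent of $N$.

Fix $2C_2$ disjoint closed balls $B_j\subset B'$ of equal radius. Let $y_j$ be the target that is negative exactly on $B_0\cup B_j$. Our family consists of $y$ and the $y_j$. For some $j$, the run on $y$ labels no point of $B_j$ with probability at least $1/2$. On this event the run on $y_j$, with the same randomness, produces the same $f$. The two targets disagree at all points of $\Xc\cap B_j$, and there are at least $cN$ of them. So $f$ errs on at least half of these points for $y$ or for $y_j$. One of the two cases has probability at least $1/4$. \qed

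\section{MaxiMin with a tolerance (Proof of Theorem~\ref{t:tol})}\label{a:tol}

Let $x$ be a query. Put $\ell=y(x)$, $r=D(x)$ and $R=4^J(r+\delta)$, and let $x_0\in\Lc$ be nearest to $x$. Suppose $R\le\rho(x)/5$. Then $B(x_0,4R)$ is $\ell$-pure. For $g=\ell-f$, \eqref{eq:state} and (F4) give $\Theta(R)\le C(R^{-1/2}+S)$. The selection rule and Lemma~\ref{l:local}(b) now yield
\[
\max\{\gamma,\ cSr^{1/2}\}\le|\ell-f(x)|\le CJ^{-1/2}\big(1+Sr^{1/2}\big).
\]
This is impossible when $J$ is a large constant depending on $\gamma$. So every query satisfies $D(x)+\delta\ge c\rho(x)$.

By \eqref{eq:layer}, at most $C\delta^{1-d}$ queries have $\rho\le C\delta$. The others have $D\ge c\rho$. Since $d\ge2$, summing \eqref{eq:pack} over dyadic scales bounds their number by $C\delta^{1-d}$ as well. Propositions~\ref{p:cert} and~\ref{p:pass} give the claims on accuracy and on zero training error.

For the converse, write $x=(x',x_d)$ and consider the targets that are negative exactly on
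\[
\big\{x: x'\in[\tfrac14,\tfrac34]^{d-1},\ \tfrac14\le x_d\le\tfrac12+\psi(x')\big\},
\]
where $\psi$ is $1$-Lipschitz with values in $[0,1/8]$. They satisfy (T1)--(T3) with constants depending only on $d$. Choose $m\ge c\delta^{1-d}$ cones $(4\delta-|x'-x_j'|)_+$ with disjoint supports in $[1/4,3/4]^{d-1}$, and let $\psi$ be the sum of any subset of them. The region added by each cone contains a ball of radius larger than $\delta$, and hence a pool point. This gives $2^m$ distinct labelings of $\Xc$. Telling them apart takes at least $m\ge cN^{1-1/d}$ binary answers in the worst case. \qed

\end{document}
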